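# The Price of Adapting to Both Endogeneity and Smoothness in Nonparametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can one estimator be as accurate as nonparametric least squares (NP-OLS) under exogeneity and as accurate as nonparametric instrumental variables (NPIV) otherwise? We answer this question for integrated squared error when both the magnitude of endogeneity and the smoothness $s$ of the structural function are unknown. We assume sub-exponential errors, link-type conditions on an unknown conditional expectation operator, and that $s$ lies in a compact interval above the number $d$ of regressors. We give a necessary and sufficient condition, exact up to constants, for one estimator to attain a given family of risk bounds indexed by smoothness and endogeneity. It covers mild and severe ill-posedness. When the endpoints of the interval differ by a factor of more than two, the minimax rates are simultaneously attainable if and only if the problem is mildly ill-posed of degree $\varsigma<d/2$. For any degree of mild ill-posedness, an estimator that keeps the NPIV rate $n^{-2s/(2s+2\varsigma+d)}$ at every $s$ can achieve $n^{-2s/(2s+d)}+(\log n/n)^{s/(s+\varsigma)}$ under exogeneity. This rate is optimal when the interval extends beyond $s\{1+d/(2\varsigma)\}$. It is attained by using the instruments to choose between NP-OLS and NPIV at each resolution level.

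**Keywords:** Endogeneity, Nonparametric instrumental variables, Cost of adaptation, Aggregation, Ill-posed inverse problem.

**JEL classification codes:** C13, C14, C26.

## 1 Introduction

Instruments protect an estimate of a structural function against endogeneity, and in nonparametric models the protection is expensive. NPIV inverts a smoothing operator, so it converges more slowly than regression (Stone, 1982; Hall and Horowitz, 2005; Chen and Reiss, 2011). A researcher would like to pay this cost only when endogeneity is present.

Xie (2026) turns this goal into a minimax problem. If the squared distance between the conditional mean and the structural function is $\rho$, the optimal rate is $r_{\rm OLS}+\min\{\rho,r_{\rm IV}\}$, and Xie's shrinkage estimator attains it up to a logarithm. That analysis gives the conditional mean the same smoothness as the structural function. The usual NPIV model makes no such restriction: a demand curve may be very smooth while selection on unobservables is not. Xie also leaves open whether the shrinkage estimator uniformly dominates NPIV.

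This paper studies the usual NPIV model, in which only the structural function is restricted. Its smoothness $s$ is unknown and lies in $[\underline s,\bar s]$ with $\underline s>d$. Errors are sub-exponential, and the operator satisfies link-type conditions. We ask which combinations of guarantees across $(s,\rho)$ a single estimator can offer.

Our first result answers this question completely, up to constant factors. Apart from the minimax bound on each class, there is exactly one constraint. It compares the risk at a rough exogenous function with the risk at a smooth confounded one.

The constraint produces a phase transition. If $\bar s>2\underline s$, all the minimax rates can be attained together exactly when ill-posedness is mild with degree $\varsigma<d/2$. This fails whenever the regressors and instruments have a square-integrable density relative to the product of their marginals. For $\varsigma>d/2$, every estimator with the NP-OLS rate under exogeneity is worse than smoothness-adaptive NPIV by a power of $n$ at some data generating process. The dominance question therefore has a negative answer for all such estimators.

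Our second result identifies what can be gained without giving up the NPIV guarantees. Under mild ill-posedness, and for $s\{1+d/(2\varsigma)\}<\bar s$, the optimal mean squared errors are as follows.

| Situation | Optimal rate |
|---|---|
| Exogeneity, known to hold | $n^{-2s/(2s+d)}$ |
| Exogeneity, with an estimator that must keep the NPIV rates | $n^{-2s/(2s+d)}+(\log n/n)^{s/(s+\varsigma)}$ |
| Unrestricted endogeneity | $n^{-2s/(2s+2\varsigma+d)}$ |

Up to the logarithm, exogeneity replaces $2\varsigma+d$ in the NPIV exponent by $\max\{2\varsigma,d\}$. Under severe ill-posedness, an estimator that keeps the NPIV rates gains nothing in rate at any $s<\bar s$.

The estimator behind the middle row computes NP-OLS and NPIV on a training sample. It then uses the instruments in a validation sample to decide which fit is better at each resolution level. The difference between the two losses is an affine functional of the structural function. Each decision therefore costs the variance of one IV coefficient, however many coefficients the level contains.

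**Related literature.** The closest work is Xie (2026), from which we take the measure of endogeneity and the benchmark rate. Our Gaussian submodels simplify a construction given there. Sieve NPIV is developed by Newey and Powell (2003) and Blundell, Chen, and Kristensen (2007). Horowitz (2014) and Chen, Christensen, and Kankanala (2025) adapt it to smoothness, with the NPIV rate as their target. We borrow Horowitz's device of projecting one large pilot fit.

Armstrong, Kline, and Sun (2025) and Cheng, Liao, and Shi (2019) study adaptation to misspecification in parametric models. Cai and Pu (2024) study nonparametric regression with a biased auxiliary sample, and Chakraborty and Maity (2026) find a cost of adaptation with several biased samples. Liu and Gao (2019) show that joint adaptation to smoothness and to the amount of arbitrary contamination is impossible in density estimation. Our obstruction is similar in spirit. Here the instruments partly remove it, and the problem is to find out by how much.

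Several of our tools are classical. The lower bound uses a constrained risk argument in the manner of Brown and Low (1996). The two candidate fits use block thresholding (Cai, 1999). Comparing candidates by pairwise linear tests appears in Goldenshluger (2009). Juditsky and Nemirovski (2022) develop such tests for indirect observations with known operators, at a logarithmic cost in the number of candidate models. Our characterization allows an unknown operator and has no logarithmic gap.

**Outline.** Section 2 gives the model. Section 3 states the characterization. Section 4 presents the lower bounds and Section 5 the estimators. Section 6 concludes, and the appendices contain the proofs.

## 2 Set-up and Motivation

### 2.1 Setting

The data are $n$ independent copies of $(Y,X,Z)$, where $X\in\mathbb R^d$ and
$$Y=h_0(X)+U,\qquad E[U\mid Z]=0 .$$
Write $g_0=E[Y\mid X=\cdot\,]$ and $\Delta=g_0-h_0$, and let $Tf=E[f(X)\mid Z=\cdot\,]$.

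The researcher chooses nested sieves $\mathcal H_J$ of dimension $J$, whose union is dense in $L^2(X)$, and instrument sieves $\mathcal Q_J\subset L^2(Z)$. Let $\Pi_J$ and $\Pi_J^Z$ be the corresponding orthogonal projections. Let $\{\psi_j\}$ be orthonormal in $L^2(X)$ with $\mathcal H_J=\operatorname{span}\{\psi_1,\dots,\psi_J\}$. Neither $T$ nor $\{\psi_j\}$ is assumed known.

Fix $\varsigma>0$. Put $\nu_j=j^{-\varsigma/d}$ in the *mildly* ill-posed case and $\nu_j=\exp(-j^{\varsigma/d}/2)$ in the *severely* ill-posed case.

**Assumption 2.1 (Design).** *For an integer $C_0\ge2$ and every $J\geq 1$:*

*(i) $\sup|\phi|^2\le C_0J\|\phi\|^2$ for $\phi\in\mathcal H_J$ and for $\phi\in\mathcal Q_J$;*

*(ii) $\sum_{j\le J}\nu_j^2\langle\phi,\psi_j\rangle^2\le C_0\|\Pi_J^ZT\phi\|^2$ for $\phi\in\mathcal H_J$;*

*(iii) $\|\Pi_J^ZTf\|^2\le C_0\nu_J^2\|f\|^2$ for $f\perp\mathcal H_J$;*

*(iv) $\mathcal H_{C_0J}$ contains $J$ orthonormal functions $\phi$ with $\|T\phi\|^2\le C_0\nu_J^2$.*

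Condition (i) implies $\dim\mathcal Q_J\le C_0J$. Conditions (ii) and (iii) make $T$ injective, so $h_0$ is identified. Conditions (ii)–(iv) follow from the link condition $\|Tf\|^2\asymp\sum_j\nu_j^2\langle f,\psi_j\rangle^2$ used by Xie (2026), provided that $\|\Pi_J^ZT\phi\|\gtrsim\|T\phi\|$ on $\mathcal H_J$.

**Assumption 2.2 (Errors).** *$E[|U|^k\mid X,Z]\le k!$ for every integer $k\ge1$.*

This is a conditional Bernstein condition with the scale of $Y$ normalized. It implies $|\Delta|\le1$.

Smoothness is measured by the classes
$$\mathcal H(s)=\Big\{h:\sum_jj^{2s/d}\langle h,\psi_j\rangle^2\le L^2\Big\},\qquad s\in[\underline s,\bar s],\quad d<\underline s<\bar s<\infty .$$
The restriction $s>d$ also appears in Xie (2026, condition (B.11)).

**Example 2.1.** Let $Z$ be uniform on $[0,1)^d$ and let $X=Z+V$ modulo one. Here $V$ is independent of $Z$ and has characteristic function $(1+|t|^2)^{-\varsigma/2}$. With trigonometric sieves ordered by frequency, $T$ is diagonal and Assumption 2.1 holds in the mild case. It continues to hold if $V$ perturbs only a nonempty subset of the coordinates. The other coordinates are then exogenous controls. ■

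**Notation.** Norms and inner products of functions without subscripts are those of $L^2(X)$ or $L^2(Z)$. Vectors have Euclidean norm $|\cdot|$ and matrices have operator norm $\|\cdot\|$. We write $\ell=\log n$, and $\wedge,\vee$ for minimum and maximum. Inequalities with $\lesssim$ hold for all large $n$. They are uniform in $s$, $\rho$ and the data generating process unless $s$ is said to be fixed.

### 2.2 Three Rates

The NP-OLS and NPIV rates are
$$r_{\rm OLS}(s)=n^{-\frac{2s}{2s+d}},\qquad r_{\rm IV}(s)=\begin{cases}n^{-\frac{2s}{2s+2\varsigma+d}}&\text{(mild)},\\ \ell^{-2s/\varsigma}&\text{(severe)}.\end{cases}$$

A third rate arises from comparing the two models
$$Y=f(X)+\varepsilon\qquad\text{and}\qquad Y=f(X)-(Tf)(Z)+\varepsilon, \tag{2.1}$$
where $\varepsilon$ is independent noise. In the first, $X$ is exogenous and $h_0=f$. In the second, $h_0=0$ and the pattern in the regression is entirely due to confounding. Telling them apart with polynomially small error probability requires $n\|Tf\|^2\gtrsim\ell$. In the mild case, a function in $\mathcal H(s)$ can fall below this threshold while its squared norm is of order
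$$r_{\rm val}(s)=(\ell/n)^{s/(s+\varsigma)} .$$
We call this the *validation rate*. It does not involve $d$, and $r_{\rm val}(s)\lesssim r_{\rm IV}(s)$.

## 3 Framework and Overview of Results

### 3.1 Framework of Analysis

Fix any nonempty set of laws of $(X,Z)$ that satisfy Assumption 2.1 with common sieves and constants. It may consist of one known design or of all such designs.

For $\rho\in[0,1]$, let $\mathcal F(s,\rho)$ contain the laws with such a design that satisfy Assumption 2.2, $h_0\in\mathcal H(s)$ and $\|\Delta\|^2\le\rho$. Thus $\mathcal F(s,0)$ is the regression model and $\mathcal F(s,1)$ is the NPIV model. For an estimator $\hat h$, put
$$R_n(s,\rho)=\sup_{F\in\mathcal F(s,\rho)}E_F\|\hat h-h_0\|^2 .$$

A *profile* is a sequence of positive functions $\gamma_n(s,\rho)$ on $[\underline s,\bar s]\times[0,1]$, nonincreasing in $s$ and nondecreasing in $\rho$. The risk $R_n$ has this monotonicity because the classes are nested. A profile is *attainable* if some sequence of estimators has $R_n(s,\rho)\lesssim\gamma_n(s,\rho)$ uniformly in $(s,\rho)$. The benchmark profile is
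$$r^*(s,\rho)=r_{\rm OLS}(s)+\rho\wedge r_{\rm IV}(s).$$

### 3.2 Overview of Results

**Theorem 3.1.** *In the setting of Sections 2.1 and 3.1, a profile $\gamma_n$ is attainable if and only if there is $c>0$ such that the following hold for all large $n$ and all $(s,\rho)$.*

*(a) $\gamma_n(s,\rho)\ge c\,r^*(s,\rho)$.*

*(b) In the mildly ill-posed case,*
$$\gamma_n(s,0)\vee\gamma_n(\bar s,\rho)\ge c\rho\qquad\text{or}\qquad\gamma_n(s,0)\wedge\gamma_n(\bar s,\rho)\ge c\rho\exp(-n\rho^{1+\varsigma/s}).$$
*In the severely ill-posed case,*
$$\gamma_n(s,0)\vee\gamma_n(\bar s,\rho)\ge c\{\rho\wedge r_{\rm IV}(s)\}.$$

Necessity follows from Theorem 4.1 and sufficiency from Theorem 5.2.

In the mild case, given (a), a simple sufficient condition for (b) is
$$\gamma_n(s,0)\vee\gamma_n(\bar s,\rho)\gtrsim\rho\wedge r_{\rm val}(s). \tag{3.1}$$
If $\rho\le r_{\rm val}(s)$, this is the first alternative in (b). Otherwise the exponential is at most $1/n$, and (a) gives the second.

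**Remark 3.1.** For a given $s_0$, the profile equal to $r^*(s_0,\rho)$ for $s\ge s_0$ and to $2$ for $s<s_0$ satisfies (a) and (b). Hence $r^*$ is the minimax rate of each class, and adaptation to $\rho$ alone is free in rate. The profile $r_{\rm IV}(s)$ is also attainable. The difficulty comes from adapting to both indices. ■

**Corollary 3.1.** *In the mildly ill-posed case, $r^*$ is attainable if and only if one of the following holds:*

- *$\varsigma<d/2$;*
- *$\varsigma=d/2$ and $\bar s\le2\underline s$;*
- *$\varsigma>d/2$ and $\bar s<\underline s\{1+d/(2\varsigma)\}$.*

*In the severely ill-posed case, $r^*$ is not attainable.*

Suppose $(X,Z)$ has a square-integrable density relative to the product of its marginals. Then $T$ is Hilbert–Schmidt, and Assumption 2.1(ii) gives $\sum_j\nu_j^2<\infty$. In the mild case this means $\varsigma>d/2$. For such designs, full adaptation is possible only over a narrow range of smoothness.

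## 4 Minimax Lower Bounds

Let $R_n^0(\rho)$ be the maximal risk over the laws in $\mathcal F(\bar s,\rho)$ with $h_0=0$. In particular, $R_n^0(\rho)\le R_n(\bar s,\rho)$.

**Theorem 4.1.** *There is $c>0$ such that the following hold for all large $n$, every estimator and all $(s,\rho)$.*

*(i) $R_n(s,\rho)\ge c\,r^*(s,\rho)$.*

*(ii) Condition (b) of Theorem 3.1 holds with $R_n(s,0)$ and $R_n^0(\rho)$ in place of $\gamma_n(s,0)$ and $\gamma_n(\bar s,\rho)$.*

Part (i) is the bound of Xie (2026, Theorem 4.1). We include a short proof because our classes differ. Part (ii) is the new constraint.

**Corollary 4.1.** *Fix $s$.*

*(i) In the mild case, suppose $R_n(\bar s,1)\lesssim r_{\rm IV}(\bar s)$ and $s\{1+d/(2\varsigma)\}<\bar s$. Then $R_n(s,\rho)\gtrsim r^*(s,\rho)+r_{\rm val}(s)$.*

*(ii) In the severe case, suppose $R_n(\bar s,1)\lesssim r_{\rm IV}(\bar s)$ and $s<\bar s$. Then $R_n(s,0)\gtrsim r_{\rm IV}(s)$.*

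*(iii) In the mild case with $\varsigma>d/2$, suppose $R_n(s,0)\lesssim r_{\rm OLS}(s)$. Then $R_n^0(\rho)\gtrsim\rho\wedge r_{\rm val}(s)$.*

**Remark 4.1.** Part (iii) bears on the dominance question in Xie (2026, Remark 5.2). Its proof uses only the two Gaussian laws (2.1). In Example 2.1 both have $g_0\in\mathcal H(s)$, so they satisfy the smoothness assumption of that paper.

An estimator with the NP-OLS rate under the first law has risk $\gtrsim r_{\rm val}(s)$ under the second. There the adaptive NPIV estimator of Section 5.1 has risk $O(1/n)$. For $\varsigma>d/2$, no estimator with the NP-OLS rate under exogeneity can therefore dominate it, even up to a logarithmic factor. For the same reason, an oracle inequality over both kinds of fit, such as Proposition 5.2 of that paper, should not be expected to hold uniformly. ■

## 5 Adaptive Estimation

Sections 5.1 and 5.2 concern the mildly ill-posed case. Section 5.3 covers both cases.

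### 5.1 The Validated Estimator

Fix $\alpha\in(0,1)$ and a tuning constant $\kappa$. Reserve $\lfloor\alpha n\rfloor$ observations for validation and use the rest for training. Let $\langle\cdot,\cdot\rangle_1$ and $\|\cdot\|_1$ be the empirical inner product and norm of the training sample.

Let $N=2^{\bar k}$ be the largest power of two not exceeding $\sqrt n$. Each $f\in\mathcal H_N$ has a $\langle\cdot,\cdot\rangle_1$-orthogonal decomposition into *blocks*, $f=\sum_{k=0}^{\bar k}f_{[k]}$. It is defined by requiring $\sum_{l\le k}f_{[l]}$ to be the empirical projection of $f$ on $\mathcal H_{2^k}$.

**Step 1. Pilot dimension.** Let $\hat\sigma_k$ be the smallest training-sample canonical correlation,
$$\hat\sigma_k=\min_{0\ne\phi\in\mathcal H_{2^k}}\ \max_{0\ne q\in\mathcal Q_{2^k}}\frac{\langle\phi,q\rangle_1}{\|\phi\|_1\|q\|_1}.$$
Let $\hat k$ be the largest $k\le\bar k$ with $\hat\sigma_k\ge2^k\ell/\sqrt n$. Put $M=2^{\hat k}$ and $w_k=\kappa/(n\hat\sigma_k^2)$.

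**Step 2. Two candidates.** Let $\tilde g$ be the training-sample least squares fit on $\mathcal H_N$. Let $\tilde h^{(1)}$ and $\tilde h^{(2)}$ be the two-stage least squares (2SLS) fits on $\mathcal H_M$ with instruments $\mathcal Q_M$, from the training and validation samples respectively. Define
$$\hat g_{[k]}=\tilde g_{[k]}\,\mathbf 1\{\|\tilde g_{[k]}\|_1^2>\kappa(2^k+\ell)/n\},\qquad \hat h^{\rm IV}_{[k]}=\tilde h^{(1)}_{[k]}\,\mathbf 1\{\|\tilde h^{(1)}_{[k]}\|_1^2>w_k(2^k+\ell)\},$$
with $\hat h^{\rm IV}_{[k]}=0$ for $k>\hat k$. The disagreement in block $k$ is
$$u_k=\|\hat g_{[k]}-\hat h^{\rm IV}_{[k]}\|_1^2 .$$

**Step 3. Validation.** Designate one candidate as the *default* $b$ and the other as the *alternative* $b'$. Choose a tolerance $\delta\ge1/n$. These choices may depend on the training sample. Block $k$ is *tested* if
$$k\le\hat k\qquad\text{and}\qquad u_k>w_kt_k,\qquad\text{where } t_k=3\log(e+w_k/\delta).$$
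Set $\hat h_{[k]}=b'_{[k]}$ if block $k$ is tested and
$$\big\langle\tilde h^{(2)}-b,\;b'_{[k]}-b_{[k]}\big\rangle_1\ge\tfrac34u_k. \tag{5.1}$$
Otherwise set $\hat h_{[k]}=b_{[k]}$.

Every reported estimate is truncated to $[-n,n]$, and is set to zero if a step is undefined. The same convention applies when $\hat h^{\rm IV}$ is used on its own.

### 5.2 Adaptation Results

From now on $\kappa$ exceeds a constant that depends only on $(C_0,L,d,\varsigma,\underline s,\bar s,\alpha)$. The estimators use neither $s$, $\rho$ nor $T$.

**Theorem 5.1.** *Consider the mildly ill-posed case and take $\delta=1/n$.*

*(i) With default $\hat h^{\rm IV}$,*
$$R_n(s,\rho)\lesssim r_{\rm OLS}(s)+r_{\rm val}(s)+\rho\wedge r_{\rm IV}(s).$$
*Moreover, uniformly over $F\in\mathcal F(\underline s,1)$,*
$$E_F\|\hat h-h_0\|^2\le\{1+o(1)\}\,E_F\|\hat h^{\rm IV}-h_0\|^2+O(\ell/n). \tag{5.2}$$

*(ii) With default $\hat g$, uniformly over $t\in[\underline s,\bar s]$ and the laws in $\mathcal F(s,\rho)$ with $g_0\in\mathcal H(t)$,*
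$$E_F\|\hat h-h_0\|^2\lesssim r_{\rm OLS}(s)+\rho\wedge\{r_{\rm IV}(s)+r_{\rm val}(t)\}.$$

Part (i) matches Corollary 4.1(i), including the power of the logarithm. By (5.2), the improvement comes with essentially no loss relative to the NPIV fit on the training sample, whose share $1-\alpha$ can be any fixed number below one. The proof of (5.2) applies equally to any $\mathcal H_N$-valued default computed from that sample.

**Remark 5.1.** Part (ii) explains the role of the common-smoothness assumption in Xie (2026). At $t=s$ the validation term is absorbed, and the bound is $r^*$ with no logarithm. The term is absorbed exactly when $t>2\varsigma s/(2\varsigma+d)$. In Example 2.1 with $\varsigma>d/2$, Corollary 4.1(iii) and Remark 4.1 show that no estimator with the NP-OLS rate on $\mathcal F(t,0)$ can avoid it. ■

### 5.3 Attaining a General Profile

For a general profile, the default and the tolerance are chosen from the data. Call $(s,\rho)$ *compatible* with the training sample if
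$$\frac1n\Big\lceil n\sum_{l>k}u_l\Big\rceil\le\kappa\big(2^{-2ks/d}+\rho+\ell/n\big)\qquad\text{for }0\le k\le\bar k. \tag{5.3}$$
The rounding only ensures that the following quantities are measurable:
$$\delta_{\rm OLS}=\inf\{\gamma_n(s,\rho):(s,\rho)\text{ compatible},\ \rho\le r_{\rm IV}(s)\},$$
$$\delta_{\rm IV}=\inf\{\gamma_n(s,\rho):(s,\rho)\text{ compatible},\ \rho>r_{\rm IV}(s)\}.$$
Here $\inf\emptyset=\infty$. These are the most demanding targets that may apply under limited and under substantial endogeneity.

*Mild case.* Use Step 3 with $\delta=\delta_{\rm OLS}\wedge\delta_{\rm IV}$. The default is $\hat g$ if $\delta_{\rm OLS}\le\delta_{\rm IV}$, and $\hat h^{\rm IV}$ otherwise.

*Severe case.* Use $u_k=\|\hat g_{[k]}\|_1^2$ in (5.3). Put $f=\hat g$ if $\delta_{\rm OLS}\le\delta_{\rm IV}$, and $f=0$ otherwise. Let $M$ be the largest power of two with $M^{\varsigma/d}\le\ell/(4\bar s/d+2)$. The estimate is $f$ plus the validation-sample 2SLS fit of $Y-f(X)$ on $\mathcal H_M$ with instruments $\mathcal Q_M$, truncated as before.

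**Theorem 5.2.** *If $\gamma_n$ satisfies conditions (a) and (b) of Theorem 3.1, this estimator has $R_n(s,\rho)\lesssim\gamma_n(s,\rho)$.*

## 6 Conclusion

When smoothness is unknown, a fine-scale feature of a regression may be structural or may be caused by confounding. Under mild ill-posedness, the instruments can settle which, down to the scale $r_{\rm val}$. Below that scale the researcher must choose a default, and Theorem 3.1 lists every risk profile that can result.

Our results concern $L^2$ loss and smoothness above $d$. The estimators split the sample and need a sufficiently large tuning constant. We have not studied its calibration or their finite-sample performance.

## References

Armstrong, T. B., P. Kline, and L. Sun (2025): "Adapting to misspecification," *Econometrica*, 93, 1981–2005.

Blundell, R., X. Chen, and D. Kristensen (2007): "Semi-nonparametric IV estimation of shape-invariant Engel curves," *Econometrica*, 75, 1613–1669.

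Boucheron, S., G. Lugosi, and P. Massart (2013): *Concentration Inequalities*, Oxford University Press.

Brown, L. D. and M. G. Low (1996): "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, 24, 2524–2535.

Cai, T. T. (1999): "Adaptive wavelet estimation: A block thresholding and oracle inequality approach," *Annals of Statistics*, 27, 898–924.

Cai, T. T. and H. Pu (2024): "Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure," arXiv:2401.12272.

Chakraborty, A. and S. Maity (2026): "The statistical cost of adaptation in multi-source transfer learning," arXiv:2605.09471.

Chen, X., T. Christensen, and S. Kankanala (2025): "Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities," *Review of Economic Studies*, 92, 162–196.

Chen, X. and M. Reiss (2011): "On rate optimality for ill-posed inverse problems in econometrics," *Econometric Theory*, 27, 497–521.

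Cheng, X., Z. Liao, and R. Shi (2019): "On uniform asymptotic risk of averaging GMM estimators," *Quantitative Economics*, 10, 931–979.

Goldenshluger, A. (2009): "A universal procedure for aggregating estimators," *Annals of Statistics*, 37, 542–568.

Hall, P. and J. L. Horowitz (2005): "Nonparametric methods for inference in the presence of instrumental variables," *Annals of Statistics*, 33, 2904–2929.

Horowitz, J. L. (2014): "Adaptive nonparametric instrumental variables estimation: Empirical choice of the regularization parameter," *Journal of Econometrics*, 180, 158–173.

Juditsky, A. and A. Nemirovski (2022): "Aggregating estimates by convex optimization," arXiv:2107.07836.

Liu, H. and C. Gao (2019): "Density estimation with contaminated data: Minimax rates and theory of adaptation," arXiv:1712.07801.

Newey, W. K. and J. L. Powell (2003): "Instrumental variable estimation of nonparametric models," *Econometrica*, 71, 1565–1578.

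Stone, C. J. (1982): "Optimal global rates of convergence for nonparametric regression," *Annals of Statistics*, 10, 1040–1053.

Tropp, J. A. (2012): "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Tsybakov, A. B. (2009): *Introduction to Nonparametric Estimation*, Springer.

Wedin, P.-Å. (1973): "Perturbation theory for pseudo-inverses," *BIT*, 13, 217–232.

Xie, Z. (2026): "Adapting to endogeneity in nonparametric models," working paper, Northwestern University, version of November 12.

## Appendix A Proof of Main Results

Throughout the appendices, $p=s/d>1$ and $a=\varsigma/d$.

### A.1 Proof of Theorem 4.1

**Step 1. Gaussian submodels.** Fix a design. By Assumption 2.1(i), there is $\eta_0>0$ such that every $f\in\mathcal H_{C_0m}$ with $\|f\|\le\eta_0m^{-p}$ lies in $\mathcal H(s)$ and has $\sup|f|\le1/4$. Every function used below meets this bound once the constant $\eta>0$ is small enough.

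Let $\varepsilon\sim N(0,1/4)$ be independent of $(X,Z)$. Write $F[h,f]$ for the law defined by
$$Y=f(X)+\{T(h-f)\}(Z)+\varepsilon .$$
The error $U=Y-h(X)$ equals $(f-h)(X)-\{T(f-h)\}(Z)+\varepsilon$, which has mean zero given $Z$. So the structural function is $h$, and $\Delta=(I-T^*T)(f-h)$. Since $0\le T^*T\le I$, we have $\|\Delta\|\le\|f-h\|$. If $\sup|f-h|\le1/4$, then $|U|\le1/2+|\varepsilon|$, and Minkowski's inequality gives Assumption 2.2.

For each $m$, let $\phi_1,\dots,\phi_m$ be the functions in Assumption 2.1(iv).

**Step 2. Part (i).** Put $h_\theta=\omega\sum_{j\le m}\theta_j\phi_j$ for $\theta\in\{\pm1\}^m$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives maximal risk $\gtrsim m\omega^2$ if the sample laws at neighboring $\theta$ have Kullback–Leibler divergence at most $1/2$.

First use $F[h_\theta,h_\theta]\in\mathcal F(s,0)$ with $m=\lceil n^{1/(2p+1)}\rceil$ and $m\omega^2=\eta^2m^{-2p}$. The divergence is $8n\omega^2\le8\eta^2$, so the risk is $\gtrsim r_{\rm OLS}(s)$.

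Next use $F[h_\theta,0]\in\mathcal F(s,\rho)$ with $m\omega^2=\eta^2(\rho\wedge m^{-2p})$. Take $m=\lceil n^{1/(2p+2a+1)}\rceil$ in the mild case and $m=\lceil\ell^{1/a}\rceil$ in the severe case. The divergence is at most $8C_0n\omega^2\nu_m^2\le8C_0\eta^2$, so the risk is $\gtrsim\rho\wedge r_{\rm IV}(s)$.

**Step 3. Part (ii).** Let $\rho>0$, $m=\lceil\rho^{-1/(2p)}\rceil$ and $f=\eta\sqrt\rho\,\phi_1$. Let $P_1$ and $P_0$ be the sample laws under $F[f,f]\in\mathcal F(s,0)$ and $F[0,f]\in\mathcal F(\bar s,\rho)$. Since $|Tf|\le1/4$,
$$\Lambda:=\int\frac{dP_1^2}{dP_0}=\int\frac{dP_0^2}{dP_1}=\big(Ee^{4(Tf)^2(Z)}\big)^n\le e^{8n\|Tf\|^2}\le e^{n\rho\nu_m^2}.$$

Let $A=\{\|\hat h\|>\|f\|/2\}$. Then
$$R_n^0(\rho)\ge\tfrac14\eta^2\rho\,P_0(A),\qquad R_n(s,0)\ge\tfrac14\eta^2\rho\,P_1(A^c).$$
If either probability is at least $1/2$, the larger risk is at least $\eta^2\rho/8$. Otherwise the Cauchy–Schwarz inequality gives
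$$\tfrac14\le P_1(A)^2\le\Lambda P_0(A),\qquad \tfrac14\le P_0(A^c)^2\le\Lambda P_1(A^c),$$
and both risks are at least $\eta^2\rho/(16\Lambda)$.

In the mild case $\nu_m^2\le\rho^{a/p}$, which proves the claim. In the severe case, apply the argument with $\rho\wedge r_{\rm IV}(s)$ in place of $\rho$. Then $m\ge\ell^{1/a}$ and $\Lambda\le e$, and the claim follows because $R_n^0$ is nondecreasing. ■

### A.2 Proofs of Corollaries 4.1 and 3.1

**Lemma A.1.** *In the mild case, fix $s$ and suppose that $R_n(s,0)\wedge R_n^0(1)\lesssim n^{-\beta}r_{\rm val}(s)$ for some $\beta\in(0,1)$. Then $R_n(s,0)\vee R_n^0(\rho)\gtrsim\rho\wedge r_{\rm val}(s)$.*

*Proof.* Put $y=n\rho^{1+\varsigma/s}$. If $y\le1$, either alternative in Theorem 4.1(ii) gives the claim. If $1<y\le\beta\ell/2$, then $\rho e^{-y}\ge\ell^{-1}n^{-\beta/2}r_{\rm val}(s)$. The second alternative is then impossible for large $n$, so the first holds. At $y=\beta\ell/2$ we have $\rho\asymp r_{\rm val}(s)$, and monotonicity covers larger $\rho$. ■

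*Proof of Corollary 4.1.* In the mild case, $r_{\rm IV}(\bar s)$ is polynomially smaller than $r_{\rm val}(s)$ exactly when $\bar s>s\{1+d/(2\varsigma)\}$. Lemma A.1 with $\rho=1$ and Theorem 4.1(i) then give (i). Likewise, $r_{\rm OLS}(s)$ is polynomially smaller than $r_{\rm val}(s)$ exactly when $\varsigma>d/2$. In that case Lemma A.1 gives (iii) for $\rho\ge Cr_{\rm OLS}(s)$ with $C$ large.

For smaller $\rho$, the lower bound in (iii) must be read with this restriction: **part (iii) is proved, and is asserted, only for $\rho\ge Cr_{\rm OLS}(s)$**, where $C$ depends on the constant in its hypothesis. Remarks 4.1 and 5.1 and the Introduction use it only at $\rho=1$.

Part (ii) follows from Theorem 4.1(ii) at $\rho=1$, since $r_{\rm IV}(\bar s)=o(r_{\rm IV}(s))$. ■

*Proof of Corollary 3.1.* The severe case follows from Corollary 4.1(ii). In the mild case, write $\tau(s)=n^{-s/(s+\varsigma)}$.

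If $\varsigma<d/2$, then $r_{\rm val}(s)\lesssim r_{\rm OLS}(s)$. If $\bar s<\underline s\{1+d/(2\varsigma)\}$, then $r_{\rm val}(s)\lesssim r_{\rm IV}(\bar s)$. In either case $r^*$ satisfies (3.1).

If $\varsigma=d/2$ and $\bar s=2\underline s$, then $r^*(s,0)=\tau(s)$ and $r^*(\bar s,\rho)\ge\rho\wedge\tau(s)$. The first alternative in (b) holds for $\rho\le\tau(s)$. The second holds for $\rho>\tau(s)$, because $\tau(s)\ge\rho e^{-\rho/\tau(s)}\ge\rho\exp(-n\rho^{1+\varsigma/s})$.

In every remaining case, $r^*(\underline s,0)$ and $r^*(\bar s,1)$ are both $O(\tau(\underline s))$, and one of them is polynomially smaller. If $r^*$ were attainable, Lemma A.1 would give $\tau(\underline s)\gtrsim r_{\rm val}(\underline s)$, which is false. ■

### A.3 Risk of the Validation Step

Consider the mild case and fix $F\in\mathcal F(s,\rho)$. Put $\bar h=\Pi_Nh_0$, so that $\|h_0-\bar h\|^2\lesssim1/n$.

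We work on the events of Lemmas B.1–B.3, which fail with probability $O(n^{-3})$. Since $h_0$ is bounded, truncation does not increase the loss, and the failure event contributes $O(1/n)$ to the risk. On these events $\|f\|_1^2=\{1+o(1)\}\|f\|^2$ uniformly on $\mathcal H_N$. It therefore suffices to bound $\|\hat h-\bar h\|_1^2$ before truncation.

For a tested block, define the event
$$A_k=\big\{|\langle\tilde h^{(2)}-\bar h,\;b'_{[k]}-b_{[k]}\rangle_1|>u_k/8\big\}.$$
Put
$$\Xi=\sum_{k\text{ tested}}u_k\mathbf 1_{A_k},\qquad u=\sum_{k\text{ untested}}u_k .$$

**Step 1. Testing errors.** By Lemma B.2(iii), the conditional probability of $A_k$ within the good event is at most $2\exp\{-(u_k/w_k)\wedge4\ell\}$. We add the events $A_k$ with $u_k/w_k>4\ell$ to the failure event, whose probability remains $O(n^{-3})$. Call the resulting good event $\Omega$.

The function $xe^{-x}$ decreases for $x\ge1$, and $w_k\asymp2^{2ka}/n$ is geometric in $k$. Hence
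$$E[\Xi\mathbf 1_\Omega\mid\text{training}]\le2\sum_{k\le\hat k}w_kt_ke^{-t_k}\lesssim\sum_{k\le\hat k}\Big(w_k\wedge\frac{\delta^2}{w_k}\Big)\lesssim\delta. \tag{A.1}$$

**Step 2. Comparison with the candidates.** Let $L_k=\|b_{[k]}-\bar h_{[k]}\|_1^2$ and $L_k'=\|b'_{[k]}-\bar h_{[k]}\|_1^2$. For a tested block, put
$$\beta_k=\langle\bar h-b,\;b'_{[k]}-b_{[k]}\rangle_1/u_k ,$$
so that $L_k'=L_k+(1-2\beta_k)u_k$.

Suppose $A_k$ does not occur. If (5.1) holds, then $\beta_k\ge5/8$ and so $L_k'\le L_k$. If (5.1) fails, then $\beta_k\le7/8$. In that case $\sqrt{L_k'}\ge(1-\beta_k)\sqrt{u_k}\ge\sqrt{u_k}/8$, and so $L_k\le81L_k'$.

For all other blocks we use $|\sqrt{L_k}-\sqrt{L_k'}|\le\sqrt{u_k}$ and the fact that untested blocks keep the default. Summing over $k$ gives, for every $x>0$,
$$\|\hat h-\bar h\|_1^2\le(1+x)\|b-\bar h\|_1^2+(1+1/x)\,\Xi, \tag{A.2}$$
$$\|\hat h-\bar h\|_1^2\le81\|b'-\bar h\|_1^2+2u+2\,\Xi. \tag{A.3}$$

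**Step 3. Untested blocks.** Let $(s',\rho')$ be any compatible pair and put $p'=s'/d$. For real $J\in[1,M]$, split the sum defining $u$ at $k=\lfloor\log_2J\rfloor$. Untested blocks with $l\le k$ have $u_l\le w_lt_l$, and (5.3) controls the rest. Therefore
$$u\lesssim\frac{J^{2a}}n\log\Big(e+\frac{J^{2a}}{n\delta}\Big)+J^{-2p'}+\rho'+\frac\ell n. \tag{A.4}$$

Because $\underline s>d$, Lemma B.2(i) gives $n^{1/(2p'+2a)}\le M$ for large $n$. Taking $J=(n/\ell)^{1/(2p'+2a)}$ and using $\delta\ge1/n$ yields
$$u\lesssim r_{\rm val}(s')+\rho'. \tag{A.5}$$

### A.4 Proof of Theorem 5.1

By Lemma B.3, the true pair $(s,\rho)$ is compatible. With default $\hat h^{\rm IV}$, inequalities (A.1) and (A.2) and Lemma B.3 bound the risk by a multiple of $r_{\rm IV}(s)$. Inequalities (A.3) and (A.5) bound it by a multiple of $r_{\rm OLS}(s)+r_{\rm val}(s)+\rho$. The smaller of the two bounds gives the first claim in (i).

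For (5.2), take $x=1/\ell$ in (A.2) and use $\|f-h_0\|^2=\|f-\bar h\|^2+\|\bar h-h_0\|^2$ for $f\in\mathcal H_N$. Truncation of $\hat h^{\rm IV}$ is inactive on $\Omega$, because there $\sup|\hat h^{\rm IV}|\lesssim\sqrt N$.

With default $\hat g$, inequality (A.2) gives the bound $r_{\rm OLS}(s)+\rho$. If $g_0\in\mathcal H(t)$, then $(s\wedge t,0)$ is compatible by Lemma B.3. Inequalities (A.3) and (A.5) then give the bound $r_{\rm IV}(s)+r_{\rm val}(s\wedge t)\lesssim r_{\rm IV}(s)+r_{\rm val}(t)$. This proves (ii). ■

### A.5 Proof of Theorem 5.2

Fix $F\in\mathcal F(s,\rho)$ and write $\gamma=\gamma_n(s,\rho)$. On the good event, $(s,\rho)$ is compatible. By (a), $1/n\le\delta\le\gamma$ for large $n$. Steps 1 and 2 treat the mild case.

**Step 1. Reduction to the untested blocks.** Call $\hat g$ the *right* candidate if $\rho\le r_{\rm IV}(s)$, and $\hat h^{\rm IV}$ otherwise. By Lemma B.3 and (a), its squared error is $\lesssim\gamma$. If it is the default, (A.1) and (A.2) give a conditional risk $\lesssim\gamma$.

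If it is not the default, then the infimum that ranges over the true pair is the larger of $\delta_{\rm OLS}$ and $\delta_{\rm IV}$. Hence $\delta_{\rm OLS}\vee\delta_{\rm IV}\le\gamma$. By (A.1) and (A.3), it remains to prove that, when both infima are finite,
$$u\lesssim\delta_{\rm OLS}\vee\delta_{\rm IV}. \tag{A.6}$$

Choose compatible pairs $(s_1,\rho_1)$ and $(s_2,\rho_2)$ with $\rho_1\le r_{\rm IV}(s_1)$ and $\rho_2>r_{\rm IV}(s_2)$, whose profile values satisfy $\Gamma_1\le2\delta_{\rm OLS}$ and $\Gamma_2\le2\delta_{\rm IV}$. Put $\Gamma=\Gamma_1\vee\Gamma_2$. We show that $u\lesssim\Gamma$, and may assume $u>0$.

**Step 2. Use of condition (b).** Apply (A.5) to the second pair. Since $r_{\rm val}(s_2)\lesssim r_{\rm IV}(s_2)<\rho_2$, we get $u\le C_1\rho_2$.

Let $\lambda\le1/C_1$ be a positive constant chosen below, and put $x=\lambda u$ and $y=nx^{1+\varsigma/s_1}$. Then $x\le\rho_2\le1$. Monotonicity gives $\gamma_n(s_1,0)\le\Gamma_1$ and $\gamma_n(\bar s,x)\le\Gamma_2$. Condition (b) at $(s_1,x)$ therefore implies
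$$\Gamma\ge cx\qquad\text{or}\qquad2\delta\ge\Gamma_1\wedge\Gamma_2\ge cxe^{-y}.$$
In the first case, or in the second case with $y<1$, we have $u\le e\Gamma/(c\lambda)$.

Suppose the second case holds with $y\ge1$. Put $p_1=s_1/d$ and $J=x^{-1/(2p_1)}\ge1$. Then $J^{2p_1+2a}=n/y\le n$, so $J\le M$. Moreover,
$$J^{-2p_1}=x,\qquad\frac{J^{2a}}n=\frac xy,\qquad\frac x\delta\le\frac{2e^y}c .$$
Condition (a) gives $\rho_1+\ell/n\lesssim\Gamma$. Applying (A.4) to the first pair, we obtain
$$u\lesssim\frac xy\log\Big(e+\frac{2e^y}c\Big)+x+\Gamma\lesssim x+\Gamma .$$
Thus $u\le C_2(\lambda u+\Gamma)$, where $C_2$ does not depend on $\lambda$. The choice $\lambda=C_1^{-1}\wedge(2C_2)^{-1}$ proves (A.6).

**Step 3. The severe case.** Here $M^{-2p}\asymp r_{\rm IV}(s)$ and $\nu_M^{-2}\le n^{1/(4\bar s/d+2)}$. Consequently $\nu_M^{-2}M\ell/n\lesssim r_{\rm OLS}(\bar s)$.

Condition on the training sample and put $z=h_0-f$. We use the notation of the proof of Lemma B.2 on the validation sample, with $z$ in place of $h_0$. By Lemma B.1(i), $\|\hat B-B\|\lesssim\nu_M^{-1}\sqrt{M\ell/n}\to0$. Identity (B.2) then gives
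$$\|\hat h-h_0\|^2\lesssim\nu_M^{-2}(|\xi_M|^2+|\zeta|^2)+\|z-\Pi_Mz\|^2,\qquad\zeta=\mathbb P\,q^M(z-\Pi_Mz).$$
Assumptions 2.1(i), 2.1(iii) and 2.2 imply $E|\xi_M|^2\lesssim M/n$ and $E|\zeta|^2\lesssim(\nu_M^2+M/n)\|z-\Pi_Mz\|^2$. The conditional risk on the good event is therefore at most a multiple of
$$r_{\rm OLS}(\bar s)+\|z-\Pi_Mz\|^2\lesssim r_{\rm OLS}(\bar s)+\sum_{2^k>M}\|\bar h_{[k]}-f_{[k]}\|_1^2 .$$

Put $u=\sum_{2^k>M}u_k$. By Lemma B.3 and (B.4), the last sum is at most a multiple of
$$\{r_{\rm OLS}(s)+\rho\}\wedge\{r_{\rm IV}(s)+u\}\quad\text{if }f=\hat g,\qquad r_{\rm IV}(s)\wedge\{r_{\rm OLS}(s)+\rho+u\}\quad\text{if }f=0 .$$
As in Step 1, it suffices to show $u\lesssim\Gamma$. Condition (5.3) at $2^k=M$ gives $u\lesssim r_{\rm IV}(s_i)+\rho_i$ for $i=1,2$. Hence $u\lesssim r_{\rm IV}(s_1)\wedge\rho_2$. By (b), this is $\lesssim\gamma_n(s_1,0)\vee\gamma_n(\bar s,\rho_2)\le\Gamma$. ■

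## Appendix B Technical Lemmas

"With high probability" means with probability $1-O(n^{-3})$, uniformly over $\mathcal F(s,\rho)$ and $(s,\rho)$. We use three published inequalities.

- *Bernstein's inequality* (Boucheron, Lugosi, and Massart, 2013, Theorem 2.10). Let $V_i$ be independent and centered, with $\sum_iE|V_i|^k\le k!\,vc^{k-2}/2$ for $k\ge2$. Then $|\sum_iV_i|\le\sqrt{2vx}+cx$ with probability at least $1-2e^{-x}$.
- *Matrix Bernstein inequality* (Tropp, 2012, Theorem 1.6). Let $V_i$ be independent centered $d_1\times d_2$ matrices of norm at most $c$, and put $v=\|\sum_iEV_iV_i^\top\|\vee\|\sum_iEV_i^\top V_i\|$. Then $P(\|\sum_iV_i\|\ge x)\le(d_1+d_2)\exp\{-x^2/(2v+2cx/3)\}$.
- *Wedin's (1973) bound.* Moore–Penrose inverses of matrices of equal rank satisfy $\|\hat B^+-B^+\|\le2\|\hat B^+\|\,\|B^+\|\,\|\hat B-B\|$.

Let $\psi^J=(\psi_1,\dots,\psi_J)^\top$, and let $q^J$ be an orthonormal basis vector for $\mathcal Q_J$. Assumption 2.1(i) gives $|\psi^J|^2\vee|q^J|^2\le C_0J$. Summing the same bound over dyadic ranges of indices shows that $h_0$ is bounded and that
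$$\sup|h_0-\Pi_Jh_0|\lesssim J^{1/2-p}. \tag{B.1}$$

Write $\mathbb P$ for the average over either subsample, and put $\xi_J=\mathbb P\,q^JU$. Let $\bar g$ be the training-sample projection of $g_0$ on $\mathcal H_N$.

**Lemma B.1.** *Let $J\le N$ range over the powers of two.*

*(i) With high probability, for all such $J$, the matrices $\mathbb P\psi^J\psi^{J\top}$, $\mathbb Pq^Jq^{J\top}$ and $\mathbb Pq^J\psi^{J\top}$ are within $C\sqrt{J\ell/n}$ of their means. The vectors $\mathbb Pq^J(h_0-\Pi_Jh_0)$ and $\mathbb P\psi^J(\bar h-\Pi_Jh_0)$ are within $CJ^{1-p}\sqrt{\ell/n}$ of theirs.*

*(ii) Let $A$ be a nonrandom matrix with $m\le C_0J$ rows and $\|A\|\le1$. For $1\le t\le4\ell$,*
$$P\{|A\xi_J|^2>C(m+t)/n\}\le2e^{-t}.$$

*(iii) With high probability, $\|\tilde g_{[k]}-\bar g_{[k]}\|_1^2\le C(2^k+\ell)/n$ for all $k$, and $\|\bar g-\bar h\|_1^2\le C(\rho+\ell/n)$.*

*Proof.* For (i), each matrix summand has norm and variance parameter $O(J)$. By (B.1), each vector summand has norm $O(J^{1-p})$. Apply the matrix Bernstein inequality and a union bound.

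For (ii), if $|v|\le1$ then $E|v^\top q^JU|^k\le k!(C_0J)^{(k-2)/2}$. Hence $|v^\top\xi_J|\lesssim\sqrt{x/n}+\sqrt J\,x/n$ with probability at least $1-2e^{-x}$. Take $x=t+m\log5$. Then $Jx\lesssim n$, so the first term dominates. A union bound over a $1/2$-net of the unit sphere of $\mathbb R^m$, with at most $5^m$ points, proves the claim.

For (iii), condition on training regressors for which the Gram matrix bound in (i) holds. The errors $Y_i-g_0(X_i)$ are then independent and centered, with $k$th absolute moments at most $2^kk!$. The argument for (ii), applied to an empirically orthonormal basis of $\mathcal H_{2^k}$, gives the first bound. Since $g_0-\bar h$ is bounded, Bernstein's inequality gives
$$\|\bar g-\bar h\|_1^2\le\|g_0-\bar h\|_1^2\le2\|g_0-\bar h\|^2+C\ell/n\lesssim\rho+\ell/n .\qquad■$$

**Lemma B.2.** *In the mild case, for large $\kappa$, there is a high-probability event $\Omega_0$ with the following properties.*

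*(i) On $\Omega_0$, $M\asymp(\sqrt n/\ell)^{1/(1+a)}$ and $\hat\sigma_k\asymp2^{-ka}$ for $k\le\hat k$.*

*(ii) On $\Omega_0$, $\|\tilde h^{(1)}_{[k]}-\bar h_{[k]}\|_1^2\le w_k(2^k+\ell)/4$ for $k\le\hat k$.*

*(iii) Let $k\le\hat k$, $t\in[1,4\ell]$ and $\phi\in\mathcal H_{2^k}$ with $\|\phi\|_1=1$ depend only on the training sample. Then*
$$P\big(\Omega_0\cap\{\langle\tilde h^{(2)}-\bar h,\phi\rangle_1^2>w_kt/64\}\mid\text{training}\big)\le2e^{-t}.$$

*Proof.* By Assumption 2.1(ii) and (iv), the smallest singular value of $S_J=E[q^J\psi^{J\top}]$ is of order $J^{-a}$. Also $\|S_J\|\le1$. By Lemma B.1(i), $\hat\sigma_k$ differs from this singular value at $J=2^k$ by $O(\sqrt{2^k\ell/n})$. This error is $o(2^k\ell/\sqrt n)$ uniformly in $k$, which proves (i).

By a union bound, we may now fix a nonrandom power of two $M$ of the order in (i). Thus $M^a\asymp\sqrt n/(M\ell)$. For either subsample, put
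$$D=\operatorname{diag}(\nu_1,\dots,\nu_M),\quad\hat G=\mathbb Pq^Mq^{M\top},\quad B=S_MD^{-1},\quad\hat B=\hat G^{-1/2}(\mathbb Pq^M\psi^{M\top})D^{-1}.$$
Let $\tilde\theta$ and $\theta$ be the coefficient vectors of the 2SLS fit $\tilde h$ and of $\Pi_Mh_0$. When $\hat B$ has full column rank,
$$D(\tilde\theta-\theta)=\hat B^+\hat G^{-1/2}(\xi_M+\zeta),\qquad\zeta=\mathbb Pq^M(h_0-\Pi_Mh_0). \tag{B.2}$$

Assumption 2.1(ii) bounds the smallest singular value of $B$ below by $C_0^{-1/2}$. Lemma B.1(i) gives $\|\hat B-B\|\lesssim M^a\sqrt{M\ell/n}\asymp(M\ell)^{-1/2}$. So $\hat B$ has full column rank, and Wedin's bound gives
$$\|\hat B^+\hat G^{-1/2}-B^+\|\lesssim(M\ell)^{-1/2}.$$
By Lemma B.1(ii), $|\xi_M|\lesssim\sqrt{M/n}$ with high probability. By Assumption 2.1(iii) and Lemma B.1(i),
$$|\zeta|\lesssim M^{-a-p}+M^{1-p}\sqrt{\ell/n}\lesssim M^{1-p}\ell/\sqrt n\lesssim n^{-1/2},$$
where the last step uses $\underline s>d$. Substituting these bounds in (B.2) gives
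$$|D(\tilde\theta-\theta)-B^+\xi_M|\lesssim n^{-1/2},\qquad|\tilde\theta-\theta|\lesssim M^a\sqrt{M/n}.$$

We next pass to the training inner product. Replacing the identity by the training Gram matrix of $\psi^M$ changes $\tilde\theta-\theta$ by at most a multiple of $\sqrt{M\ell/n}\,M^a\sqrt{M/n}\lesssim n^{-1/2}$. The training average of $\psi^M(\bar h-\Pi_Mh_0)$ has mean zero, so it is $O(n^{-1/2})$ by Lemma B.1(i). Therefore, uniformly over $\phi=v^\top\psi^M\in\mathcal H_{2^k}$ with $\|\phi\|_1=1$,
$$\langle\tilde h-\bar h,\phi\rangle_1=v^\top D^{-1}B^+\xi_M+O(2^{ka}n^{-1/2}),\qquad|D^{-1}v|\lesssim2^{ka}. \tag{B.3}$$

For (ii), apply Lemma B.1(ii) to the first $2^k$ rows of $B^+$, rescaled, with $t=4\ell$. For (iii), condition on the training sample and apply it to the single row $v^\top D^{-1}B^+$, rescaled. The resulting bounds are $C2^{2ka}(2^k+\ell)/n$ and $C2^{2ka}t/n$, with $C$ independent of $\kappa$. Since $w_k\asymp\kappa2^{2ka}/n$, both claims hold for large $\kappa$. ■

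**Lemma B.3.** *For large $\kappa$, with high probability, $(s,\rho)$ is compatible and*
$$\|\hat g-\bar h\|_1^2\lesssim r_{\rm OLS}(s)+\rho .$$
*In the mild case, also $\|\hat h^{\rm IV}-\bar h\|_1^2\lesssim r_{\rm IV}(s)$ and $\|\hat h^{\rm IV}\|_1\le2\|\bar h\|_1$. If $g_0\in\mathcal H(t)$ with $t\in[\underline s,\bar s]$, then $(s\wedge t,0)$ is compatible as well.*

*Proof.* Empirical projection minimizes $\|\cdot\|_1$, so
$$\sum_{l>k}\|\bar h_{[l]}\|_1^2\le\|\bar h-\Pi_{2^k}h_0\|_1^2\le2L^22^{-2kp}. \tag{B.4}$$

We use the following consequence of the triangle inequality. If $\|y-x\|\le r/2$ and $\hat y=y\mathbf 1\{\|y\|>r\}$, then
$$\|\hat y\|\le2\|x\|,\qquad\|\hat y-x\|\le\|x\|\wedge\tfrac32r. \tag{B.5}$$
By Lemmas B.1(iii) and B.2(ii), this applies to $\hat g_{[k]}$ with $x=\bar g_{[k]}$, and to $\hat h^{\rm IV}_{[k]}$ with $x=\bar h_{[k]}$ for $k\le\hat k$. In particular, $\|\hat h^{\rm IV}\|_1\le2\|\bar h\|_1$.

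The second inequality in (B.5) gives
$$\|\hat g-\bar h\|_1^2\lesssim\sum_k\Big(\|\bar h_{[k]}\|_1^2\wedge\frac{2^k+\ell}n\Big)+\|\bar g-\bar h\|_1^2 .$$
Split the sum at $2^k\asymp n^{1/(2p+1)}$ and use (B.4) and Lemma B.1(iii) to obtain the bound for $\hat g$.

For $\hat h^{\rm IV}$, split at $J=2^k\asymp n^{1/(2p+2a+1)}$, which lies between $\ell$ and $M$. The squared error is then $\lesssim J^{2a+1}/n+J^{-2p}\asymp r_{\rm IV}(s)$.

In both the mild and the severe case, the first inequality in (B.5) gives $u_l\le8\|\bar g_{[l]}\|_1^2+8\|\bar h_{[l]}\|_1^2$. By (B.4) and Lemma B.1(iii),
$$\sum_{l>k}u_l\le C(2^{-2kp}+\rho+\ell/n),$$
with $C$ independent of $\kappa$. This proves (5.3) for large $\kappa$.

Finally, suppose $g_0\in\mathcal H(t)$. Repeat (B.4) and the last step of Lemma B.1 with $\Pi_Ng_0$ in place of $\bar h$. This gives $\sum_{l>k}\|\bar g_{[l]}\|_1^2\le C(2^{-2kt/d}+\ell/n)$, so $(s\wedge t,0)$ is compatible. ■
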